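# Dynamics Bounds Capacity: Linear Propagation Collapses Without Bilinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

An edit to a neural network should carry over to the logical consequences of the edited fact. Chang, Mucsányi and Oh proved that gradient features vanish if negation flips their sign and conjunction acts through a fixed operator that preserves linear dependencies. We prove a collapse without these assumptions. We ask only that equivalent queries be treated alike, and that the change in a compound query be some function of the changes in its constituents. For scalar scores, the features then span at most two dimensions. This is sharp, and an approximate version holds however ill-conditioned the conjunction is. If each query carries a $k$-dimensional state, the features span at most $32k/9$ dimensions, and $3k-O(\sqrt k)$ is attained. The bounds extend to relational composition, restricted update directions and finite nonlinear updates.

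## 1 Introduction

Knowledge editing changes what a model believes through a small parameter update (Meng et al., 2022). Such edits often fail to reach the consequences of the edited fact (Zhong et al., 2023; Cohen et al., 2024). Chang, Mucsányi and Oh (2026), henceforth CMO, explain this geometrically. Their Theorem 3 shows that a bilinear conjunction and a sign-flipping negation force every gradient feature to be zero.

Bilinearity comes from a strong hypothesis called kernel stability, and several ways around the theorem remain. Conjunction could be nonlinear, or depend on the current scores, or read a hidden state. CMO's approximate version weakens as the conjunction becomes ill-conditioned. They also leave open whether restricted directions or nonlinear updates avoid the obstruction.

We therefore ask: **how many facts can be edited independently if compound queries follow their constituents by any rule at all?**

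We call such propagation *local*. For scalar scores, the answer is two (Theorem 1). The proof gives an error bound that does not depend on conditioning. For states of dimension $k$, the answer lies between $3k-O(\sqrt k)$ and $32k/9$ (Theorems 2 and 3). The upper bounds survive approximation (Theorem 4) and updates of any size (Theorem 5).

A locally propagating model with $n$ independently editable facts must thus carry states of dimension at least $9n/32$. No compact summary of a query is enough to propagate edits.

## 2 Problem Formulation

We first explain why a fixed operator on features is too restrictive (Sec. 2.1). We then set up queries and states (Secs. 2.2 and 2.3) and define local propagation (Sec. 2.4).

### 2.1 Motivation: Fixed Operators Cannot See Truth Values

Let $\phi_p$ be the gradient of the score of a query $p$. CMO conclude that $\phi=0$ from three hypotheses:

- *Negation equivariance:* $\phi_{\neg p}=-\phi_p$.
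- *A fixed operator:* $\phi_{p\wedge q}=F(\phi_p,\phi_q)$, with $F$ symmetric and idempotent.
- *Kernel stability:* $\sum_i\alpha_i\phi_{p_i}=0$ implies $\sum_i\alpha_i\phi_{p_i\wedge q}=0$ for every $q$.

Once equivalent queries are identified, a single consequence of kernel stability suffices. Write $\top$ for a tautology and $\bot$ for a contradiction.

**Proposition 1 (Collapse of Fixed Operators).** *Suppose $\phi$ is negation equivariant and equivalent queries have equal features. Kernel stability implies $\phi_\bot=0$. If $\phi_\bot=0$ and $\phi_{p\wedge q}=F(\phi_p,\phi_q)$ for any function $F$, then $\phi=0$.*

*Proof.* Conjoining $\phi_p+\phi_{\neg p}=0$ with $\bot$ gives $2\phi_\bot=0$. For the second claim, $\phi_\top=\phi_\bot=0$, so $\phi_p=F(\phi_p,\phi_\top)=F(\phi_p,\phi_\bot)=\phi_\bot=0$. ∎

The operator fails because it cannot tell a conjunct that is certainly true from one that is certainly false. A general obstruction must allow the rule to see the scores and the queries themselves.

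### 2.2 Preliminary: Facts, Worlds and Queries

Fix finite sets of entities $E$ and of relation symbols. The *facts* $x_1,\dots,x_n$ are the atomic formulas $r(h,t)$. Outside Sec. 5.1, only their number matters.

Let $\Omega$ be a nonempty set of truth assignments to the facts, called *worlds*. A *query* is a Boolean formula in the facts, taken up to equivalence on $\Omega$. Queries are thus subsets of $\Omega$, and we write $\omega$ for $\{\omega\}$. The *cells* of $p,q$ are $p\wedge q$, $p\wedge\neg q$, $\neg p\wedge q$ and $\neg p\wedge\neg q$. Blocks of a partition may be empty.

### 2.3 States, Features and Rank

Let $\Theta$ be a finite-dimensional real inner-product space of parameters. Each query has a differentiable *state* $z_p(\theta)\in\mathbb R^k$, and its score is a differentiable function of that state. We call $k$ the *width*. CMO's setting is $k=1$, with the score as the state.

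Let $J_p$ be the Jacobian of $z_p$ at a reference point $\theta_0$, and put $L_p=\ker J_p$. An update $\Delta\in L_p$ is said to *fix* $p$. The *rank* of the model is
$$R=\operatorname{codim}\bigcap_pL_p ,$$
which is the dimension spanned by all rows of all the $J_p$.

CMO's Systematic Linear Propagation (SLP) asks for equivariance under negation and converse, and for linearly independent features $\phi_{x_1},\dots,\phi_{x_n}$. Since $\phi_p$ lies in the row space of $J_p$, SLP implies $R\ge n$.

### 2.4 Local Propagation

**Definition 1 (Locality).** A model is *local* at $\theta_0$ if, for all queries $p,q$,
$$L_p\subseteq L_{\neg p},\qquad L_p\cap L_q\subseteq L_{p\wedge q}.$$
We write $\rho(k)$ for the supremum of the ranks of local models of width $k$, over all $n$, $\Omega$ and $\Theta$.

Locality says exactly that $J_{\neg p}\Delta$ is a function of $J_p\Delta$, and that $J_{p\wedge q}\Delta$ is a function of $(J_p\Delta,J_q\Delta)$. It holds whenever $z_{\neg p}=g_p(z_p)$ and $z_{p\wedge q}=g_{p,q}(z_p,z_q)$ for differentiable rules, which may differ from query to query. We use the following consequence throughout: *an update that fixes a nonempty family of queries fixes all their Boolean combinations.*

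A feature map satisfying CMO's hypotheses is zero, and hence local. Local maps need not be zero (Theorem 3), so we cover a strictly larger class, and the conclusion must be a bound on the rank.

Unlike CMO's proof, ours uses the identification of all equivalent queries. This cannot be dropped. Give $x_i$ the score $\theta_i$, let negation change the sign, and let conjunction take the minimum. At a generic point this model is local on formulas and has rank $n$, but it gives $x_1\wedge\neg x_1$ and $x_2\wedge\neg x_2$ different features.

## 3 Locality Forces Planar Features

We begin with scalar scores. Here locality reads $\phi_{\neg p}\in\operatorname{span}(\phi_p)$ and $\phi_{p\wedge q}\in\operatorname{span}(\phi_p,\phi_q)$. We allow a relative error in both conditions.

**Definition 2 (Approximate locality).** A feature map is *$\varepsilon$-local* if, for all $p,q$,
$$\operatorname{dist}\big(\phi_{\neg p},\operatorname{span}(\phi_p)\big)\le\varepsilon\|\phi_{\neg p}\|,\qquad \operatorname{dist}\big(\phi_{p\wedge q},\operatorname{span}(\phi_p,\phi_q)\big)\le\varepsilon\|\phi_{p\wedge q}\|.$$

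The coefficients in these spans are unrestricted. Write $\operatorname{vol}$ for the volume of a parallelepiped, that is, the square root of the Gram determinant.

**Theorem 1 (Planar Collapse (Proof in App. A)).** *If $\phi$ is $\varepsilon$-local, then for all queries $p,q,r$,*
$$\operatorname{vol}(\phi_p,\phi_q,\phi_r)\le180\,\varepsilon\,\|\phi_p\|\,\|\phi_q\|\,\|\phi_r\|.$$
*In particular, a local model of width one has rank at most two, and cannot satisfy SLP on three or more facts.*

The exact case has a short explanation. Three disjoint queries $a,b,c$ are all cells of the pair $a\vee b,\ a\vee c$. Their features therefore lie in the span of two vectors.

For the approximate case, suppose three facts have nonzero orthogonal features. Then some negation or conjunction of queries in those three facts has relative error at least $1/180$. The corresponding bound in CMO's App. F is $2\le\varepsilon(1+2M+M\varepsilon)$, where $M$ is the norm of an exactly bilinear conjunction. That bound permits $\varepsilon\to0$ as $M\to\infty$, while Theorem 1 has no such parameter.

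## 4 The Collapse of Vector-Valued Conjunction

A network can pass more than a score from a query to its compounds. We now show that the rank grows only in proportion to the width.

### 4.1 Locality Bounds the Rank by the Width

The key step concerns three updates that have the same effect on one query.

**Lemma 1 (Three-Way Cancellation).** *In a local model, let $w,a,b,c$ partition $\Omega$. Suppose that*
$$\Delta_a\in L_b\cap L_c,\qquad \Delta_b\in L_a\cap L_c,\qquad \Delta_c\in L_a\cap L_b,$$
*and that $J_w\Delta_a=J_w\Delta_b=J_w\Delta_c=v$. Then $v=0$.*

*Proof.* Put $\Delta=\Delta_a+\Delta_b-\Delta_c$, so that $J_w\Delta=v$. The update $\Delta_a$ fixes $w\vee a=\neg(b\vee c)$. The update $\Delta_b-\Delta_c$ fixes $w$ and $a$, so it also fixes $w\vee a$. Hence $\Delta$ fixes $w\vee a$, and by symmetry it fixes $w\vee b$. It therefore fixes their conjunction $w$. ∎

For a partition $\pi$ of $\Omega$, let $h(\pi)=\operatorname{codim}\bigcap_{a\in\pi}L_a$ be the rank visible on its blocks. Lemma 1 lets us merge worlds into a few blocks while losing little rank.

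**Lemma 2 (Few Blocks Retain Most of the Rank (Proof in App. B)).** *In a local model, for every $j\ge3$ there is a partition $\pi$ into $j$ blocks with $h(\pi)\ge(1-2/j)R$.*

Eight blocks are generated by three queries, so their rank is at most $3k$. Over the reals it is smaller.

**Lemma 3 (Eight Blocks (Proof in App. C)).** *In a local model of width $k$, every partition $\pi$ into eight blocks has $h(\pi)\le8k/3$.*

**Theorem 2 (Collapse at Every Width).** *Every local model of width $k$ has rank at most $32k/9$. If it satisfies SLP on $n$ facts, then $k\ge9n/32$.*

*Proof.* Take $\pi$ from Lemma 2 with $j=8$. By Lemma 3, $\tfrac34R\le h(\pi)\le\tfrac83k$. ∎

### 4.2 Matrix-Valued Probabilities Nearly Attain the Bound

**Theorem 3 (Local Models of Large Rank (Proof in App. D)).** *Let $d\ge1$ and $k=d(d+1)/2$. There is a smooth model of width $k$, on $n=3k-d$ logically independent facts, that is local and satisfies SLP at $\theta_0$. Consequently,*
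$$\rho(1)=2,\qquad 3k-4\sqrt{2k}\le\rho(k)\le\tfrac{32}{9}k\quad\text{for every }k\ge1.$$

For $d=1$, the model is a probability distribution on three worlds. In general, it uses $2d+1$ positive semidefinite matrices of rank one that sum to the identity.

## 5 The Collapse Extends to Composition and Finite Updates

### 5.1 Relational Composition

Consider terms built from the relation symbols and the constant relations $c_a=E\times\{a\}$, using negation, converse and composition. Each entry $\tau(h,t)$ of a term is a query. Call a model *composition-local* if, for all terms and entities,
$$L_{\tau(h,t)}\subseteq L_{(\neg\tau)(h,t)},\qquad \bigcap_{b\in E}\big(L_{\tau(h,b)}\cap L_{\tau'(b,t)}\big)\subseteq L_{(\tau;\tau')(h,t)}.$$
A two-hop query may thus depend on every possible intermediate entity.

**Proposition 2 (Composition Is Equivalent to Conjunction).** *A model is composition-local if and only if it is local.*

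*Proof.* An entry of $\tau;\tau'$ is a Boolean combination of the entries listed, so locality implies composition-locality.

Conversely, say that a term *represents* $p$ if all its entries equal $p$. The term $c_a;r;c_b^\smile$ represents $r(a,b)$. If $\tau,\tau'$ represent $p,q$, then $\neg\tau$ represents $\neg p$ and $\tau;\tau'$ represents $p\wedge q$. So every query is represented, and for these terms the two inclusions are Definition 1. ∎

### 5.2 Restricted and Approximate Updates

Suppose locality is required only for updates in a subspace $S\subseteq\Theta$. Our bounds then apply to the restrictions $J_p|_S$. Updates in $S$ can therefore control at most $\rho(k)$ scores independently.

The rank bound is also stable at every width when the rules have bounded gain.

**Theorem 4 (Stability (Proof in App. E)).** *For all $k$ and $M$ there is a constant $C(k,M)$ with the following property. Suppose that, for all $p,q,\Delta$,*
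$$\|J_{\neg p}\Delta\|\le M\|J_p\Delta\|+\varepsilon\|\Delta\|,\qquad \|J_{p\wedge q}\Delta\|\le M\big(\|J_p\Delta\|+\|J_q\Delta\|\big)+\varepsilon\|\Delta\|.$$
*Then all rows of all the $J_p$ lie within $C(k,M)\,\varepsilon$ of one subspace of dimension at most $\rho(k)$.*

The constant does not depend on the number of facts or parameters.

### 5.3 Finite Nonlinear Updates

**Theorem 5 (Nonlinear Collapse (Proof in App. F)).** *Let $\mathcal O\subseteq\Theta$ be a smooth submanifold, possibly all of $\Theta$. Assume that the states are smooth on $\mathcal O$ and that the scores are smooth functions of the states. Suppose that for all $\theta,\theta'\in\mathcal O$ and all $p,q$:*

1. *if $z_p$ agrees at $\theta$ and $\theta'$, so does $z_{\neg p}$;*
2. *if $z_p$ and $z_q$ both agree at $\theta$ and $\theta'$, so does $z_{p\wedge q}$.*

*Then for any $N>\rho(k)$ queries, the score vectors attained on $\mathcal O$ have Lebesgue measure zero in $\mathbb R^N$.*

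For scalar scores, almost every target for three facts is therefore unreachable, whatever optimizer is used and however long it runs.

## 6 Related Work

**Linear Propagation.** The closest work is CMO, from which we take gradient features, SLP and the requirement that propagation hold in every direction. The idea of studying composition through conjunction is also theirs. Proposition 2 makes it an equivalence for local models.

**Compositional Beliefs and Query Embeddings.** Elkan (1993) and Dubois and Prade (1994) showed that truth-functional scalar degrees become trivial under classical equivalences. Theorem 1 is a first-order relative of these results, with rules that may vary between queries and may hold only approximately. Query embeddings implement connectives on vector states (Ren and Leskovec, 2020; Chen et al., 2022). Ren et al. (2020) gave a VC-dimension obstruction to embedding arbitrary unions. It concerns what fixed embeddings can retrieve, whereas our bounds concern how states can change.

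**Rank Bounds from Local Dependencies.** Quantitative Sylvester–Gallai theorems also turn many small dependencies into a dimension bound (Barak et al., 2011; Dvir and Hu, 2016). Dvir et al. (2018, Theorem 1.6) prove the bound $4k-1$ for $k$-dimensional subspaces that meet pairwise trivially, when the sum of any two contains a third. Our row spaces may intersect. Even so, their Theorem 1.4, applied to the exclusive-or relations between queries, would give a bound of order $k$ here. Our argument through Lemmas 1 and 2 is different. It uses conjunction and reaches a constant below four.

Ai et al. (2014) prove approximate rank bounds for dependencies with bounded coefficients. Theorem 1 needs no such restriction, and this would fail for exclusive-or alone. To see this, put $\phi_v=\sum_iv_i\eta^ie_i$ for $v\in\{0,1\}^n$. For $u\ne v$, the vector $\phi_{u\oplus v}$ is within angle $O(\eta)$ of the line through $\phi_u-\phi_v$, yet $n$ of the features are orthogonal.

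**Borrowed Techniques.** Lemma 3 quantifies the absence of a real Fano plane, in the manner of Blasiak et al. (2011) and Dougherty et al. (2015). App. A uses the tetrahedral inequality of 2-metrics (Gähler, 1963). App. D specializes to a hyperplane as in the Horace method (Hirschowitz, 1985). App. E uses the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).

## 7 Discussion

**Implications for Editing.** A model with many editable facts has three options. It can use states whose dimension grows linearly with the number of facts. It can treat equivalent queries differently, as the minimum rule does. Or it can let a compound query move while its constituents stay fixed, as a probability model does when a correlation changes.

**Scope and Open Questions.** We do not claim that trained language models are local. Our results describe what locality would cost. The scalar rank bound is exact, but for large $k$ we do not determine the constant between $3$ and $32/9$. The constant in Theorem 4 comes from compactness and is not explicit. We do not know whether Theorem 1 has an analogue for $k\ge2$ that is free of conditioning.

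## 8 Conclusion

The obstruction to propagating edits does not depend on bilinearity. When equivalent queries are treated alike and compounds follow their constituents, the number of independently editable facts is at most a constant times the width. For scalar scores, that number is two.

## A Proof of Theorem 1

By Hadamard's inequality, we may assume $\varepsilon<1$. Call a query *null* if its feature is zero. By Definition 2, null queries are closed under $\neg$ and $\wedge$, and hence under $\vee$.

Rescale every nonzero feature to unit length. From each pair $\phi_p,\phi_{\neg p}$ choose one vector, and call it $\psi_p=\psi_{\neg p}$. Put
$$V(p,q,r)=\operatorname{vol}(\psi_p,\psi_q,\psi_r),\qquad\delta=4\varepsilon.$$
We show that $V\le45\delta$ for every such choice. This suffices, because we may choose $\psi=\phi$ on the three given queries unless two are complementary. In that case their volume is already at most $\varepsilon$.

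### A.1 Three Inequalities

Each $\psi_p$ has the form $\alpha\phi_p+e$ with $|\alpha|\le1$ and $\|e\|\le\varepsilon$. So replacing $\phi_p$ by $\psi_p$ increases a volume of vectors of norm at most one by at most $\varepsilon$. We also have $\operatorname{vol}(\phi_p,\phi_q,\phi_{p\wedge q})\le\varepsilon$. Since $\psi$ ignores negation,
$$V(p,q,c)\le\delta\quad\text{for every cell }c\text{ of }p,q.\tag{1}$$

If $a,b$ are disjoint, then $b=(a\vee b)\wedge\neg a$. When $a\vee b$ is null, this puts $\phi_b$ within $\varepsilon$ of $\operatorname{span}(\phi_{\neg a})$. Hence, for every $r$,
$$V(a,b,r)\le\delta\quad\text{if }a,b\text{ are disjoint and }a\vee b\text{ is null}.\tag{2}$$

Finally, for every non-null $w$,
$$V(p,q,r)\le V(w,q,r)+V(p,w,r)+V(p,q,w).\tag{3}$$
To prove (3), assume $V=V(p,q,r)>0$. Write $\psi_w=\alpha_1\psi_p+\alpha_2\psi_q+\alpha_3\psi_r+e$, with $e$ orthogonal to the three vectors. Any two of those vectors span an area of at least $V$. So the $i$-th term on the right is at least $V(\alpha_i^2+\|e\|^2)^{1/2}$. By the triangle inequality in $\mathbb R^2$, the sum is at least
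$$V\Big(\big(\textstyle\sum_i|\alpha_i|\big)^2+9\|e\|^2\Big)^{1/2}\ge V\|\psi_w\|=V.$$
We call an application of (3) a *pivot on $w$*.

### A.2 Four Blocks

We claim that $V\le7\delta$ for any three unions of blocks of a partition $a_1,a_2,a_3,a_4$. Up to negation, each such union is $\bot$, a *single* $a_i$, or one of three *doubles* $a_i\vee a_j$. A triple with a repeated entry has $V=0$. The other cases are as follows.

1. *The triple $\bot,p,q$.* We may assume $p$ is non-null, so some cell $c$ of $p,q$ is non-null. Pivot on $c$. Since $\bot$ is a cell of $c,q$ and of $p,c$, (1) gives $3\delta$.
2. *Two doubles and a single.* The single is a cell of the doubles, so (1) gives $\delta$.
3. *Three doubles.* If all singles are null, then $V=0$. Otherwise, pivot on a non-null single to get $3\delta$.
4. *Singles $a_i,a_j$ and a double.* If $w=a_i\vee a_j$ is null, use (2). Otherwise, pivot on $w$. We have $V(a_i,a_j,w)\le\delta$, since $\neg w$ is a cell of $a_i,a_j$. The other two terms vanish or fall under case 2. This gives $3\delta$.
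5. *Three singles.* Argue as in case 4. The other two terms now fall under case 4, which gives $7\delta$.

### A.3 Arbitrary Queries

Let $\omega$ be a world. We claim that $V(\omega,p,q)\le15\delta$ for all $p,q$. We may assume $p$ is non-null, and we pivot on a non-null cell $c$ of $p,q$:
$$V(\omega,p,q)\le V(c,p,q)+V(\omega,c,q)+V(\omega,p,c).$$
The first term is at most $\delta$. The queries $c,q$ cut $\Omega$ into at most three nonempty blocks, and $\omega$ splits at most one of them. So the second term is at most $7\delta$ by App. A.2, and likewise the third.

If every world is null, then every query is null. Otherwise, pivoting on a non-null world gives $V(p,q,r)\le45\delta=180\varepsilon$. ∎

## B Proof of Lemma 2

List the worlds as $\omega_1,\dots,\omega_m$, and put $N_t=\bigcap_{s>t}L_{\omega_s}$. Then $N_m=\Theta$ and, by locality, $N_0=\bigcap_pL_p$. Hence $R=\dim N_m-\dim N_0$.

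Start with empty blocks $a_1,\dots,a_j$ and insert the worlds in order. After $t$ insertions, put $K_t=N_t\cap\bigcap_iL_{a_i}$, so that $K_0=N_0$. We show that $\omega=\omega_t$ can be inserted so that
$$\dim K_t-\dim K_{t-1}\le\tfrac2j\,(\dim N_t-\dim N_{t-1}).\tag{4}$$

Let $a_1,\dots,a_j$ be the blocks before this insertion, and define
$$K^i=N_t\cap\bigcap_{l\ne i}L_{a_l},\qquad F_i=J_\omega(K^i).$$
The set $a_i\vee\omega$ is the complement of the union of the other blocks and the later worlds. So inserting $\omega$ into $a_i$ gives $K_t=K^i$. Similarly, $K^i\cap L_\omega=K_{t-1}$. For this choice, the left side of (4) is therefore $\dim F_i$.

Write $F_{<i}=\sum_{l<i}F_l$ and $F_{>i}=\sum_{l>i}F_l$. Consider the partition
$$w=\omega,\qquad a=\bigvee_{l<i}a_l,\qquad b=a_i,\qquad c=\bigvee_{l>i}a_l\vee\bigvee_{s>t}\omega_s.$$
We have $\sum_{l<i}K^l\subseteq L_b\cap L_c$, $\ K^i\subseteq L_a\cap L_c$ and $\sum_{l>i}K^l\subseteq L_a\cap L_b$. Lemma 1 gives $F_{<i}\cap F_i\cap F_{>i}=0$, and so
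$$\dim(F_i\cap F_{<i})+\dim(F_i\cap F_{>i})\le\dim F_i.$$

Put $D=\sum_i\dim F_i$ and $e=\dim\sum_iF_i$. Summed over $i$, each of the two terms on the left telescopes to $D-e$. Thus $2(D-e)\le D$, or $D\le2e$. Moreover,
$$e\le\dim J_\omega(N_t)=\dim N_t-\dim N_{t-1}.$$
Choosing the $i$ with the smallest $\dim F_i$ proves (4).

Summing (4) over $t$ gives $\dim K_m-\dim N_0\le2R/j$. The final partition therefore has $h(\pi)=\dim\Theta-\dim K_m\ge(1-2/j)R$. ∎

## C Proof of Lemma 3

Work in the quotient $\Theta/\bigcap_{a\in\pi}L_a$, which has dimension $h=h(\pi)$. Label the blocks by $\mathbb F_2^3$.

For each of the seven planes $H\subset\mathbb F_2^3$ through the origin, let $p_H$ be the union of the blocks with labels outside $H$. Let $L(H)$ be the image of $L_{p_H}$ in the quotient. Then $\dim L(H)\ge h-k$.

A nonzero $v\in\mathbb F_2^3$ lies in three planes, and each of their queries is the exclusive-or of the other two. By locality, the space
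$$P_v=L(H)\cap L(H')$$
is the same for any two distinct planes $H,H'$ containing $v$. If $v\ne w$, the queries of the planes through $v$ or $w$ generate all eight blocks, so $P_v\cap P_w=0$. We write $L(v,w)$ for $L(\operatorname{span}(v,w))$, which contains $P_v+P_w$.

Let $v,a,b$ be a basis of $\mathbb F_2^3$, and put
$$G=P_v\cap(P_a+P_{a+v}),\qquad G'=P_v\cap(P_b+P_{b+v}).$$
We claim that $G\cap G'=0$. Suppose $x=y+y'=z+z'$, with $x\in P_v$, $y\in P_a$, $y'\in P_{a+v}$, $z\in P_b$ and $z'\in P_{b+v}$. Then
$$y-z=z'-y'\in L(a,b)\cap L(a+v,b+v)=P_{a+b},$$
$$y-z'=z-y'\in L(a,b+v)\cap L(b,a+v)=P_{a+b+v}.$$
Adding these gives $2y-x\in L(a+b,v)$. Also $2y-x\in L(a,v)$, so $2y-x\in P_v$. Hence $2y\in P_v\cap P_a=0$, and $y=0$ because the scalars are real. Finally $x=y'\in P_v\cap P_{a+v}=0$, which proves the claim.

It follows that $\dim G+\dim G'\le\dim P_v$. Counting dimensions inside $L(a,v)$ gives
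$$\dim G\ge\dim P_v+\dim P_a+\dim P_{a+v}-\dim L(a,v),$$
and similarly for $G'$. Therefore
$$\dim P_v+\dim P_a+\dim P_{a+v}+\dim P_b+\dim P_{b+v}\le\dim L(a,v)+\dim L(b,v).$$

Let $\alpha$ be the average of $\dim P_v$, and $\beta$ the average of $\dim L(H)$. Averaging the last inequality over all bases gives $5\alpha\le2\beta$. Averaging $\dim P_v\ge\dim L(H)+\dim L(H')-h$ gives $\alpha\ge2\beta-h$. Together these give $\beta\le5h/8$. Since $\beta\ge h-k$, we obtain $h\le8k/3$. ∎

## D Proof of Theorem 3

### D.1 Quadratic Forms on Four Subspaces

**Lemma 4.** *Let $0\le y_1,\dots,y_4\le d$ be integers with $\sum_iy_i\ge2d-1$. For generic subspaces $Y_i\subseteq\mathbb R^d$ of dimensions $y_i$, no nonzero quadratic form vanishes on all four.*

*Proof.* The condition is Zariski open on a product of Grassmannians, so one example suffices. Order the dimensions decreasingly and use induction on $d$. If $y_1=d$ there is nothing to prove, and this covers $d=1$. Otherwise, note that $y_1+y_2\ge d$, so $y_2\ge1$.

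In a hyperplane $H$, take generic subspaces $Y_1',Y_2',Y_3,Y_4$ of dimensions $y_1-1,\ y_2-1,\ y_3,\ y_4$. The induction hypothesis applies to them, and $\dim(Y_1'+Y_2')\ge d-2$. Choose $g\in H$ with $Y_1'+Y_2'+\mathbb Rg=H$, and choose $e\notin H$. Put
$$Y_1=Y_1'+\mathbb Re,\qquad Y_2=Y_2'+\mathbb R(e+g),$$
so that $Y_1+Y_2=\mathbb R^d$.

A quadratic form vanishing on all four $Y_i$ vanishes on $H$ by induction. It therefore equals $\lambda_H\lambda$, where $\lambda_H$ defines $H$ and $\lambda$ is linear. Neither $Y_1$ nor $Y_2$ lies in $H$, so $\lambda$ vanishes on both. Hence $\lambda=0$. ∎

### D.2 The Model

Put $m=2d+1$, and choose generic $a_1,\dots,a_m\in\mathbb R^d$. These vectors are nonzero and span $\mathbb R^d$. For a partition $I_1,\dots,I_4$ of the indices, the spaces
$$Y_i=\{a_l:l\in I_i\}^\perp$$
are generic, of dimensions $\max(d-|I_i|,0)$. These dimensions sum to at least $2d-1$. There are finitely many partitions, so we may assume that the conclusion of Lemma 4 holds for all of them. An invertible linear change of coordinates preserves this property and arranges $\sum_la_la_l^\top=I$.

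The tuples with $\sum_la_la_l^\top=I$ form a Stiefel manifold of dimension $md-k=3k-d=n$. Take a chart around our tuple as the parameter space. For a tangent vector $\Delta=(v_l)$, put
$$D_l\Delta=a_lv_l^\top+v_la_l^\top,\qquad\text{so that}\qquad\sum_lD_l\Delta=0.$$
The map $\Delta\mapsto(D_l\Delta)_l$ is injective because every $a_l\ne0$. We can therefore choose indices $l_1,\dots,l_n$ and linear functionals $\ell_1,\dots,\ell_n$ on symmetric matrices such that the $\ell_i\circ D_{l_i}$ are linearly independent.

Let $\Omega$ consist of all assignments to $n$ facts. Let $\omega_l$ make $x_i$ true exactly when $l_i=l$. Define
$$z_p=\sum_{l:\,\omega_l\in p}a_la_l^\top.$$
This is a symmetric matrix, so the width is $k$. Score both $x_i$ and $\neg x_i$ by applying $\ell_i$ to the state, and score all other queries by the trace.

The features of the facts are the $\ell_i\circ D_{l_i}$, which are independent. Since $z_{\neg p}=I-z_p$, we have negation equivariance and $L_{\neg p}=L_p$. Converse equivariance holds because $r(h,t)$ and $r^\smile(t,h)$ are the same query. So the model satisfies SLP.

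Suppose $\Delta$ fixes $p$ and $q$, and put $Q=J_{p\wedge q}\Delta$. By additivity, the changes on the four cells are $Q,-Q,-Q,Q$. Let $I_i$ index the worlds $\omega_l$ in the $i$-th cell. The change on that cell is $\sum_{l\in I_i}D_l\Delta$, which vanishes on $Y_i$ as a quadratic form. Thus $Q$ vanishes on all four $Y_i$, and $Q=0$. The model is local.

Taking $d=1$ and using Theorem 1 gives $\rho(1)=2$. For general $k$, take the largest $d$ with $d(d+1)/2\le k$ and pad the states with zeros. Then $d(d+1)/2\ge k-d$ and $d\le\sqrt{2k}$, so $\rho(k)\ge3k-4d\ge3k-4\sqrt{2k}$. The upper bound is Theorem 2. ∎

## E Proof of Theorem 4

Put $N=\rho(k)+1$. We first show that any $N$ rows of the Jacobians form a matrix whose $N$-th singular value $\sigma$ is at most $C_0(k,M)\,\varepsilon$.

Assume $\sigma>0$, and let $S$ be the span of these rows. Let $\mathcal F$ be the free Boolean algebra on $N$ generators. Map its $i$-th generator to the query that supplies the $i$-th row, and pull the Jacobians back to $\mathcal F$. The stacked map $J:S\to(\mathbb R^k)^{\mathcal F}$ satisfies $\|J\Delta\|\ge\sigma\|\Delta\|$.

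Choose $T:\mathbb R^N\to S$ so that $JT$ is a linear isometry. Then $\|T\|\le1/\sigma$, so the matrices $J_pT$ satisfy the hypotheses of the theorem with $\varepsilon/\sigma$ in place of $\varepsilon$.

The linear isometries $\mathbb R^N\to(\mathbb R^k)^{\mathcal F}$ form a compact set that depends only on $k$. If $\varepsilon/\sigma$ had infimum zero over all models and choices of rows, some limit would satisfy the hypotheses with error zero. That limit would be a local model of rank $N>\rho(k)$, which is impossible. This proves the bound on $\sigma$.

If all the rows together span fewer than $N$ dimensions, the theorem is immediate. Otherwise, choose $N-1$ rows of maximal volume $\nu>0$. Adjoin any further row, at distance $t$ from their span, and let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of the resulting matrix. Then $\nu t=\sigma_1\cdots\sigma_N$.

The product $(\sigma_1\cdots\sigma_{N-1})^2$ is at most the sum of the principal minors of order $N-1$ of the Gram matrix. By maximality, that sum is at most $N\nu^2$. Hence $t\le\sqrt N\,\sigma_N\le\sqrt N\,C_0\varepsilon$. ∎

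## F Proof of Theorem 5

Each of the finitely many maps $(z_p,z_q)$ has locally constant rank on an open dense subset of $\mathcal O$. Let $\theta$ lie in the intersection of these subsets.

By the constant rank theorem, a tangent vector at $\theta$ that fixes $p$ and $q$ is the velocity of a curve along which $z_p$ and $z_q$ are constant. By hypothesis, $z_{p\wedge q}$ is constant along this curve, so the vector fixes $p\wedge q$. Taking $q=p$, the same argument handles negation. The model is therefore local on the tangent space at $\theta$.

The joint Jacobian of all states thus has rank at most $\rho(k)$ on a dense set. Its minors are continuous, so the same bound holds everywhere. The map $\mathcal O\to\mathbb R^N$ given by the $N$ scores factors through the states, so all its points are critical. By Sard's theorem, the critical values of a smooth map have measure zero. ∎
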